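\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Efficiency of Rank Change-Point Tests under Dependence]
{Sharp Efficiency Bounds under Dependence and the Maximin Property of the Wilcoxon Change-Point Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent data, the efficiency of the Wilcoxon change-point test relative to the CUSUM test is at least $108/125$, and that of the normal scores test is at least $1$. We determine what becomes of these guarantees for stationary time series whose observations are stochastically increasing in each other. For the Wilcoxon test we find the sharp lower bound at every strength of dependence. It decreases from $108/125$ to $64/81$. We also compute the worst-case efficiency of every smooth monotone score function. It equals $0$ for normal scores, and the Wilcoxon scores are its unique maximizer. For linear processes with decreasing nonnegative coefficients whose innovations are normal scale mixtures, we obtain the sharp bound $3/\pi$.
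\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Rank tests are the usual remedy when a test for a level shift has to cope with outliers. For independent observations, the price of this remedy is known exactly. Hodges and Lehmann (1956) proved that the Pitman efficiency of the Wilcoxon test relative to the $t$-test is at least $108/125=0.864$, whatever the distribution of the data. Chernoff and Savage (1958) proved that normal scores raise this guarantee to $1$. The same numbers govern the comparison of rank change-point tests with the CUSUM test. Dehling, Fried, Garc\'ia and Wendler (2015) made the Wilcoxon change-point test available for weakly dependent time series. In their simulations of AR(1) processes, it lost little against the CUSUM test for normal innovations and gained for $t_3$-innovations. We ask whether the loss is small for every marginal distribution, and whether the Wilcoxon kernel is the right choice under dependence.

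To this end we compare the tests based on the processes
\begin{equation}
 \sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n \big(J(F_n(X_j))-J(F_n(X_i))\big),\quad 0\le t\le 1,
\label{eq:intro}
\end{equation}
where $F_n$ is the empirical distribution function and $J$ is a score function. The choice $J(u)=u$ gives the Wilcoxon test. Under monotone dependence, we show that its efficiency always exceeds $64/81\approx0.790$, and we find the exact lower bound as a function of the summed rank autocorrelations. The Chernoff--Savage theorem, in contrast, breaks down: every unbounded score function has worst-case efficiency $0$. In fact, every non-linear score function has a guarantee strictly below $64/81$. The role that normal scores play for independent data thus passes to the Wilcoxon scores.

Efficiencies of rank procedures for dependent data were studied by Gastwirth and Rubin (1975). They showed that for Gaussian processes with nonnegative correlations, robust estimators lose less against the mean than under independence. For long-range dependent data, Dehling, Rooch and Taqqu (2017) derived the efficiency of the Wilcoxon change-point test and found that it equals $1$ in the Gaussian case. Betken and Wendler (2022) extended this to general scores. Local power of U-statistic change-point tests was investigated by Dehling, Vuk and Wendler (2023) and by Dehling, Vogel and Wendler (2026). The serial Chernoff--Savage and Hodges--Lehmann bounds of Hallin (1994) and Hallin and Tribel (2000) concern a different problem, in which the ranked variables are independent under the hypothesis; see Hallin, Swan and Verdebout (2014) for a survey. We know of no earlier sharp bound, valid for all marginal distributions, in which the ranked observations are themselves serially dependent.

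Our main assumption is positive regression dependence in the sense of Lehmann (1966). It is a condition on the bivariate copulas only. It covers increasing transformations of positively correlated Gaussian processes, sampled one-dimensional diffusions, and Markov chains with totally positive transition densities. A separate theorem treats linear processes, including those simulated by Dehling et al.\ (2015). Some assumption of this kind is needed: we show that for associated sequences no score function has a positive guarantee.

\section{Definitions and Main Results}\label{sec:main}

The observations are $X_i=\mu_i+\xi_i$, with unknown levels $\mu_i$ and a stationary noise process $(\xi_i)_{i\in\Z}$. We denote the marginal distribution function of the noise by $F$, assume that it has a density $f$, and put
\[
 U_i=F(\xi_i),\qquad H_k(u,v)=P(U_0\le u,\,U_k\le v)-uv,\qquad m=\int_\R f(x)^2\,dx .
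\]

\begin{definition}
(i) The process $(\xi_i)$ belongs to the class $\cP$ if $f$ is bounded, $E\xi_0^2<\infty$, $H_k\ge0$ for all $k$, and
\[
 \sigma^2:=\sum_{k\in\Z}\Cov(\xi_0,\xi_k)<\infty .
\]
(ii) A random variable $Y$ is stochastically increasing in $X$ if $P(Y>y\,|\,X=x)$ is nondecreasing in $x$ for every $y$.
\\[1mm]
(iii) A process in $\cP$ belongs to $\cM^+$ if $\xi_k$ is stochastically increasing in $\xi_0$ for all $k\ge1$. It belongs to $\cM$, and is called monotonically dependent, if this holds for all $k\in\Z$.
\end{definition}

Since $\partial_uH_k(u,v)=P(U_k\le v\,|\,U_0=u)-v$, the variable $\xi_k$ is stochastically increasing in $\xi_0$ exactly when $H_k$ is concave in its first argument. This already implies $H_k\ge0$. For processes in $\cM$, each $H_k$ is concave in each argument separately.

\begin{definition}
A score function is a nonconstant, nondecreasing, square integrable and continuously differentiable function $J:(0,1)\to\R$. For a process in $\cP$, let
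\[
 b_J=\int_\R J'(F(x))f(x)^2\,dx,\qquad \sigma_J^2=\sum_{k\in\Z}\Cov(J(U_0),J(U_k)).
\]
If $\sigma_J^2<\infty$, the efficiency of $J$ relative to the CUSUM test is
\begin{equation}
 e_J=\frac{\sigma^2\,b_J^2}{\sigma_J^2}\in(0,\infty].
\label{eq:are}
\end{equation}
For the Wilcoxon scores $J(u)=u$ we write $\sigma_W^2$ and $e_W=\sigma^2m^2/\sigma_W^2$.
\end{definition}

This is the usual ratio of Pitman efficacies. Its meaning for change-point tests is explained in Section~\ref{sec:cp}. By Hoeffding's formula (Lemma~\ref{lem:hoeff}), all the covariances above are nonnegative, and $\sigma_W^2\le\|f\|_\infty^2\sigma^2<\infty$. Infima of $e_J$ are always taken over processes with $\sigma_J^2<\infty$.

We measure the strength of the dependence by $\Lambda=12\,\sigma_W^2\ge1$. This is the sum of Spearman's rank autocorrelations over all lags $k\in\Z$. It is the factor by which dependence inflates the variance of the Wilcoxon statistic, so it has to be estimated anyway in order to carry out the test. Our first main result is the Hodges--Lehmann bound for each value of $\Lambda$.

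\begin{theorem}\label{th:sharp}
Let $\Lambda\ge1$, and let $s\in[0,1)$ be the unique solution of
\begin{equation}
 \Lambda=1+\frac{12\,s}{(1-s)(9-s)} .
\label{eq:s}
\end{equation}
Then every process in $\cM$ with $12\,\sigma_W^2=\Lambda$ satisfies
\begin{equation}
 e_W\ \ge\ e^*(\Lambda):=4\left(\frac{36+3s+s^2}{60}\right)^3\frac{9-s}{9+2s+s^2}.
\label{eq:curve}
\end{equation}
Equality holds for a reversible, geometrically mixing Markov chain with marginal density
\begin{equation}
 f_s(x)=(1-s)\,\tfrac34(1-x^2)+s\,(1-|x|),\quad |x|\le1 .
\label{eq:fs}
\end{equation}
The function $e^*$ is strictly decreasing, $e^*(1)=108/125$, and $e^*(\Lambda)\to64/81$ as $\Lambda\to\infty$.
\end{theorem}

\begin{remark}{\rm
(i) The case $\Lambda=1$ is the theorem of Hodges and Lehmann (1956). As $\Lambda$ grows, the least favourable density moves from their parabola to a triangle. Some values of the bound are
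\[
\begin{array}{c|cccccc}
 \Lambda & 1 & 2 & 3 & 5 & 10 & \infty\\ \hline
 e^*(\Lambda) & 0.8640 & 0.8325 & 0.8198 & 0.8086 & 0.7997 & 0.7901
\end{array}
\]
(ii) The constant $64/81$ comes from an inequality for a single pair. If $X$ and $Y$ both have density $f$ and finite variance, and each is stochastically increasing in the other, then
\begin{equation}
 \Cov(F(X),F(Y))\le\frac{81}{64}\,m^2\,\Cov(X,Y);
\label{eq:pair}
\end{equation}
see Proposition~\ref{prop:cov}. No time structure is involved, so (\ref{eq:pair}) also compares $\Var\sum F(\xi_i)$ with $\Var\sum\xi_i$ for finite samples, for random fields, and under long-range dependence.
}\end{remark}

We now turn to the choice of the scores. For $0<p<1$, let
\[
 g_p(u)=\min\Big\{\frac up,\frac{1-u}{1-p}\Big\},\quad 0\le u\le1,
\]
be the tent function of height one with peak at $p$. We define
\begin{equation}
 c(J)=\inf_{0<p<1}\ \frac{\Big(\int_0^1\sqrt{g_p(u)J'(u)}\,du\Big)^2}{\int_0^1g_p(u)J'(u)\,du}.
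\label{eq:cJ}
\end{equation}
Under Lebesgue measure, $g_p$ is uniformly distributed on $[0,1]$ for every $p$. Hence $\int g_p=1/2$ and $\int\sqrt{g_p}=2/3$, and $c(J)=8/9$ for the Wilcoxon scores. Our second main result shows that these scores are maximin.

\begin{theorem}\label{th:maximin}
Let $J$ be a score function.
\\[1mm]
(i) The worst-case efficiency of $J$ under monotone dependence is
\[
 \inf_{\cM}e_J=c(J)^2 .
\]
The infimum does not change if it is restricted to bounded, reversible and geometrically mixing Markov chains in $\cM$.
\\[1mm]
(ii) We have $c(J)^2\le64/81$, with equality if and only if $J$ is affine.
\\[1mm]
(iii) If $J$ is unbounded, then $c(J)=0$. More precisely, for each $\Lambda>1$ the infimum of $e_J$ over the processes in $\cM$ with $12\,\sigma_W^2=\Lambda$ is zero.
\end{theorem}

\begin{remark}\label{rem:maximin}{\rm
(i) Part (iii) applies to the normal scores $J=\Phi^{-1}$. Truncating them far out in the tails does not help. For $J_\varepsilon(u)=\Phi^{-1}(\varepsilon+(1-2\varepsilon)u)$ with $\varepsilon\le1/4$, the numerator in (\ref{eq:cJ}) is bounded uniformly in $\varepsilon$ and $p$, while the denominator tends to $|\Phi^{-1}(\varepsilon)|$ as $p\to0$. Thus $c(J_\varepsilon)^2=O(1/\log(1/\varepsilon))$.
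\\[1mm]
(ii) Non-monotone scores fail already for independent data. If $J'$ is bounded, continuous and takes both signs, then $b_J=0$ for a suitable $f$; see (\ref{eq:q}).
\\[1mm]
(iii) The theorem concerns scores that are fixed in advance. It makes no claim about scores that are chosen from the data.
}\end{remark}

Linear processes with heavy-tailed innovations need not belong to $\cM$. We treat them under a condition on the innovations.

\begin{definition}
(i) The symmetrization of a random variable $\epsilon$ is the law of $\epsilon-\epsilon'$, where $\epsilon'$ is an independent copy. We write $\epsilon\in\cL$ if this law is a mixture of symmetrizations of random variables with log-concave densities.
\\[1mm]
(ii) We call $\epsilon$ a normal scale mixture if it has the law of $\sqrt V Z$, where $Z$ is standard normal and $V>0$ is independent of $Z$.
\end{definition}

Both classes are closed under positive scaling and under sums of independent variables. The class $\cL$ contains all log-concave laws, all normal scale mixtures, and the gamma, Weibull and Pareto laws; see Section~\ref{sec:ex}.

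\begin{theorem}\label{th:linear}
Let $\xi_i=\sum_{j\ge0}c_j\epsilon_{i-j}$, where the $\epsilon_i$ are i.i.d.\ with finite variance, $c_0\ge c_1\ge\ldots\ge0$ and $0<\sum_jc_j<\infty$. Suppose that $\xi_0$ has a bounded density.
\\[1mm]
(i) If $\epsilon_0\in\cL$, then $e_W\ge64/81$.
\\[1mm]
(ii) If $\epsilon_0$ is a normal scale mixture, then $e_W\ge3/\pi$. Equality holds for Gaussian white noise.
\end{theorem}

Our last result describes what happens when monotone dependence is weakened.

\begin{theorem}\label{th:weaker}
(i) Every process in $\cM^+$ satisfies $e_W\ge4/9$.
\\[1mm]
(ii) For every score function $J$, the infimum of $e_J$ over the bounded, associated and geometrically mixing processes in $\cP$ is zero.
\end{theorem}

We do not claim that the constants in Theorem~\ref{th:linear}(i) and Theorem~\ref{th:weaker}(i) are the best possible.

\section{Application to Change Point Problems}\label{sec:cp}
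In this section we show that $e_J$ is the ratio of the sample sizes at which the CUSUM test and the rank test have equal power. The argument is standard and is included for completeness. We consider the local alternatives
\begin{equation}
 X_i=\mu+\xi_i+\frac{\delta}{\sqrt n}\,1_{\{i>[n\tau]\}},\quad 1\le i\le n,
\label{eq:local}
\end{equation}
with $\delta\in\R$ and $0<\tau<1$. For numbers $y_1,\ldots,y_n$, let
\[
 L_n[y_i](t)=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n(y_j-y_i)
 =\frac1{\sqrt n}\Big(\frac{[nt]}n\sum_{i=1}^ny_i-\sum_{i=1}^{[nt]}y_i\Big).
\]
The CUSUM process is $L_n[X_i]$, and the rank process is $L_n[J(F_n(X_i))]$. For $J(u)=u$ and in the absence of ties, the latter is the two-sample U-statistic process with kernel $1_{\{x<y\}}-1/2$. We also put $\Gamma=\sum_{k\in\Z}H_k$ and
\[
 K_n(t,u)=\frac1{\sqrt n}\sum_{i=1}^{[nt]}\big(1_{\{U_i\le u\}}-u\big).
\]

\begin{theorem}\label{th:cp}
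Let $(\xi_i)\in\cP$ be ergodic. Suppose that $n^{-1/2}\sum_{i\le nt}(\xi_i-E\xi_0)$ converges weakly to a Brownian motion with variance $\sigma^2$. Suppose also that $K_n$ converges weakly, in the uniform norm, to a centered Gaussian process with continuous paths and covariance $\min(t,t')\Gamma(u,v)$. Let $J$ be a score function whose derivative extends continuously to $[0,1]$. Then, under (\ref{eq:local}),
\begin{eqnarray}
 L_n[X_i]&\longrightarrow&\sigma B+\delta\,\phi_\tau,\label{eq:lim-c}\\
 L_n[J(F_n(X_i))]&\longrightarrow&\sigma_JB+\delta\,b_J\,\phi_\tau\label{eq:lim-r}
\end{eqnarray}
in distribution in $D[0,1]$, where $B$ is a standard Brownian bridge and $\phi_\tau(t)=\min(t,\tau)-t\tau$.
\end{theorem}

\begin{proof}
Relation (\ref{eq:lim-c}) follows from the linearity of $L_n$. For (\ref{eq:lim-r}) we may take $\mu=0$, and we write $\Delta=\delta/\sqrt n$. Since $F$ is Lipschitz and $K_n$ is asymptotically equicontinuous, we have, uniformly in $x$,
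\[
 F_n(x)=\tau F(x)+(1-\tau)F(x-\Delta)+n^{-1/2}K_n(1,F(x))+o_P(n^{-1/2}).
\]
We insert $x=X_i$ and use the uniform continuity of $J'$. This gives, uniformly in $i$,
\[
 J(F_n(X_i))=J(U_i)+\frac{J'(U_i)K_n(1,U_i)}{\sqrt n}+\frac{J'(U_i)\eta_{n,i}}{\sqrt n}+o_P(n^{-1/2}),
\]
with the uniformly bounded variables
\[
 \eta_{n,i}=\left\{\begin{array}{ll}
 \sqrt n\,(1-\tau)\,(F(\xi_i-\Delta)-F(\xi_i))&\mbox{if } i\le[n\tau],\\[1mm]
 \sqrt n\,\tau\,(F(\xi_i+\Delta)-F(\xi_i))&\mbox{if } i>[n\tau].
 \end{array}\right.
\]
We apply $L_n$ term by term. The remainder contributes $o_P(1)$. The first term contributes
\[
 \int_0^1J'(u)\Big(K_n(t,u)-\frac{[nt]}nK_n(1,u)\Big)\,du,
\]
which converges to $\sigma_JB$, because $\sigma_J^2=\iint\Gamma(u,v)J'(u)J'(v)\,du\,dv$ by Lemma~\ref{lem:hoeff}.

For a fixed continuous function $\psi$ on $[0,1]$, the ergodic theorem shows that $L_n[n^{-1/2}J'(U_i)\psi(U_i)]$ tends to zero uniformly in $t$. Given $\varepsilon>0$, there is a finite set of continuous functions such that, for large $n$, the function $K_n(1,\cdot)$ lies within $\varepsilon$ of this set with probability at least $1-\varepsilon$. Hence the second term contributes $o_P(1)$.

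Finally, $F'=f$ almost everywhere. By dominated convergence, we may replace $\eta_{n,i}$ by $-\delta(1-\tau)f(\xi_i)$ for $i\le[n\tau]$ and by $\delta\tau f(\xi_i)$ for $i>[n\tau]$. As $E(J'(U_0)f(\xi_0))=b_J$, the ergodic theorem gives
\[
 \frac1n\sum_{i=1}^{[nt]}J'(U_i)\eta_{n,i}\longrightarrow-\delta\,b_J\,\phi_\tau(t)
\]
in probability, uniformly in $t$. So the third term contributes $\delta b_J\phi_\tau$.
\end{proof}

\begin{remark}{\rm
(i) Let $q_\alpha$ be the upper $\alpha$-quantile of $\sup|B|$, and put $\Pi(x)=P(\sup|B+x\phi_\tau|>q_\alpha)$. Consider the tests that reject when the supremum of the absolute value of the process, divided by $\sigma$ or $\sigma_J$ or by a consistent estimator, exceeds $q_\alpha$. Their limiting powers are $\Pi(\delta/\sigma)$ and $\Pi(\delta b_J/\sigma_J)$. Against a shift of height $\delta/\sqrt n$, the rank test with $n$ observations is therefore as powerful as the CUSUM test with $[e_Jn]$ observations, for all $\alpha$, $\delta$ and $\tau$. By Theorem~\ref{th:sharp}, the Wilcoxon test asymptotically never needs more than $81/64$ times as many observations as the CUSUM test under monotone dependence. Evaluating the processes at $t=\tau$ gives the same conclusion for the two-sample tests.
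\\[1mm]
(ii) The two convergence assumptions hold under the mixing conditions of Theorem~\ref{th:mixing}. In particular, they hold for all extremal examples in this paper. For sequential empirical processes of linear processes without mixing assumptions, see Berkes, H\"ormann and Schauer (2009).
\\[1mm]
(iii) When $J'$ has no continuous extension to $[0,1]$, we use (\ref{eq:are}) as the definition of the efficiency and do not prove a limit theorem. The truncated normal scores of Remark~\ref{rem:maximin}(i) are covered by Theorem~\ref{th:cp}.
}\end{remark}

\section{Examples}\label{sec:ex}
We first list processes to which the lower bounds apply. Throughout, we assume a bounded marginal density and $\sigma^2<\infty$.

Increasing transformations of Gaussian processes with nonnegative correlations belong to $\cM$. If the transition kernel of a stationary Markov chain maps nondecreasing functions to nondecreasing functions, then so do its powers, and the chain belongs to $\cM^+$. This covers the AR(1) process with coefficient $0\le\rho<1$ and arbitrary innovations. If such a chain is reversible, as is a stationary one-dimensional diffusion observed at equidistant times, then it belongs to $\cM$. By Lemma~\ref{lem:tp2}, so does every stationary Markov chain with a totally positive transition density. An example is the AR(1) process with $0\le\rho<1$ and log-concave innovations.

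The symmetrization of a normal scale mixture is a mixture of centered normal laws, so normal scale mixtures belong to $\cL$. They include the $t$, Laplace and contaminated normal laws. Hence $e_W\ge3/\pi$ in every model simulated by Dehling et al.\ (2015), and in the same models with any other $\rho\in[0,1)$ or any number of degrees of freedom above $2$. Next, let $\epsilon$ have a convex decreasing density $h$ on $(0,\infty)$. Its symmetrization has the density $\int_0^\infty h(y)h(y+|x|)\,dy$, which is convex and decreasing in $|x|$. Such a density is a mixture of symmetric triangular densities, and these are symmetrizations of uniform laws. Thus $\epsilon\in\cL$. This covers the Pareto laws and those gamma and Weibull laws that are not log-concave.

All our upper bounds come from one construction, a noise process that switches between two regimes. Fix $0<p<1$ and $0\le\theta<1$. Let $(\zeta_i)$ be the stationary Markov chain with $P(\zeta_i=1-p)=p$ and $P(\zeta_i=-p)=1-p$ that keeps its value with probability $\theta$ and is otherwise redrawn from this law. Then $E\zeta_0=0$ and $E\zeta_0\zeta_k=p(1-p)\theta^{|k|}$. Let $z\ge0$ be a Lipschitz function on $[0,1]$ with
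\[
 z(0)=z(1)=0,\qquad -\frac1{1-p}\le z'\le\frac1p .
\]
Given $(\zeta_i)$, let the $U_i$ be independent with distribution functions $u\mapsto u+\zeta_iz(u)$. Put $\xi_i=F^{-1}(U_i)$, where $F$ has bounded support and a bounded density. We call $(\xi_i)$ the \emph{switching process}.

The $U_i$ are uniform, and they inherit geometric mixing from $(\zeta_i)$. Each $U_i$ can be written as a nondecreasing function of $-\zeta_i$ and of an independent uniform variable, and $(-\zeta_i)$ is a stochastically monotone Markov chain. Hence $(\xi_i)$ is associated, by Lemma~\ref{lem:assoc}. For $k\ne0$ we have
\[
 H_k(u,v)=p(1-p)\,\theta^{|k|}\,z(u)z(v).
\]
The number $\gamma=2p(1-p)\theta/(1-\theta)$ takes every value in $[0,\infty)$ as $\theta$ varies. By Lemma~\ref{lem:hoeff},
\begin{equation}
\begin{split}
 \sigma^2&=\Var\xi_0+\gamma\Big(\int_\R z(F(x))\,dx\Big)^2,\\
 \sigma_J^2&=\Var J(U_0)+\gamma\Big(\int_0^1zJ'\Big)^2 .
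\end{split}
\label{eq:switch}
\end{equation}

For $z=g_p$, the variable $U_i$ is uniform on $[0,p]$ in one regime and uniform on $[p,1]$ in the other. So $U_i$ determines $\zeta_i$, and $(\xi_i)$ is a reversible Markov chain. It belongs to $\cM$ because $g_p$ is concave, and $12\,\sigma_W^2=1+3\gamma$.

We will often specify $F$ through $F^{-1}(u)=\int_0^uq$, with an integrable function $q$ that is bounded away from zero. Then $f(F^{-1}(u))=1/q(u)$ almost everywhere, and
\begin{equation}
 b_J=\int_0^1\frac{J'}q,\qquad \int_\R z(F(x))\,dx=\int_0^1zq .
\label{eq:q}
\end{equation}

\section{Auxiliary Results}
This section contains the four inequalities and identities behind the main theorems. For a distribution function $F$ with a density and finite variance, we put
\[
 D(p)=\int_\R g_p(F(x))\,dx,\quad 0<p<1 .
\]
This is the distance between the conditional means above and below the $p$-quantile.

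For measurable $g\ge0$ we have $\int_0^1\sqrt{gJ'}=\int_\R\sqrt{g(F)}\,\sqrt{J'(F)}\,f\,dx$. The Cauchy--Schwarz inequality gives
\begin{equation}
 \Big(\int_0^1\sqrt{gJ'}\Big)^2\le b_J\int_\R g(F(x))\,dx .
\label{eq:cs}
\end{equation}
Removing the density by an elementary inequality in this way is in the spirit of Gastwirth and Wolff (1968). For $g=g_p$ we obtain
\begin{equation}
 b_J\,D(p)\ge c(J)\int_0^1g_pJ',\qquad\mbox{and in particular}\qquad m\,D(p)\ge\frac49 .
\label{eq:D}
\end{equation}

The following proposition passes from tents to covariances. The reduction of concave functions to tents is classical. It also underlies the inequality $(\int\sqrt g)^2\ge\frac89\int g$ for nonnegative concave $g$ on $[0,1]$; see Berwald (1947).

\begin{proposition}\label{prop:cov}
Let $X$ and $Y$ both have distribution function $F$, with a density and finite variance, and let each be stochastically increasing in the other. Let $J$ be a score function, and let $\kappa\ge0$ satisfy $D(p)\ge\kappa\int_0^1g_pJ'$ for all $p$. Then
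\[
 \Cov(X,Y)\ge\kappa^2\,\Cov\big(J(F(X)),J(F(Y))\big).
\]
If $b_J<\infty$, one may take $\kappa=c(J)/b_J$. In particular, (\ref{eq:pair}) holds.
\end{proposition}

\begin{proof}
Let $g$ be continuous and concave with $g(0)=g(1)=0$. By Lemma~\ref{lem:green}, $g$ is an integral of the functions $g_p$ with respect to a positive measure. The assumption on $\kappa$ and Tonelli's theorem give
\begin{equation}
 \int_\R g(F(x))\,dx\ge\kappa\int_0^1gJ' .
\label{eq:concave}
\end{equation}
The function $H(u,v)=P(F(X)\le u,F(Y)\le v)-uv$ is continuous, vanishes on the boundary of the unit square, and is concave in each argument. We apply (\ref{eq:concave}) to the first argument and then to the second:
\begin{eqnarray*}
 \iint H(F(x),F(y))\,dx\,dy&\ge&\kappa\iint H(u,F(y))J'(u)\,du\,dy\\
 &\ge&\kappa^2\iint H(u,v)J'(u)J'(v)\,du\,dv .
\end{eqnarray*}
By Lemma~\ref{lem:hoeff}, this is the asserted inequality. The last two statements follow from (\ref{eq:D}).
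\end{proof}

The next lemma solves the extremal problem that arises when the variance and the covariances are bounded together. Fix $s\in[0,1)$, and let $Q_s$ be the quantile function of the density $f_s$ in (\ref{eq:fs}). Let $m_s$, $v_s$ and $D_s$ be the values of $m$, the variance and $D(1/2)$ for this density. Direct integration gives
\[
 m_s=\frac{36+3s+s^2}{60},\qquad v_s=\frac{6-s}{30},\qquad D_s=2\int|x|f_s(x)\,dx=\frac{9-s}{12}.
\]
With $\gamma_s=4s/((1-s)(9-s))$, it follows that
\begin{equation}
 \gamma_sD_s=\frac s{3(1-s)},\qquad \sigma_s^2:=v_s+\gamma_sD_s^2=\frac{m_s}{3(1-s)} .
\label{eq:const}
\end{equation}

\begin{lemma}\label{lem:extremal}
Let $X$ have finite variance and a square integrable density. Then, for all $0<p<1$,
\[
 m^2\big(\Var X+\gamma_sD(p)^2\big)\ge m_s^2\,\sigma_s^2 .
\]
\end{lemma}

\begin{proof}
Put $y(u)=\int_u^1Q_s(v)\,dv$ and $a=\gamma_sD_s$. The function $y$ vanishes at $0$ and $1$, is symmetric about $1/2$, and increases on $[0,1/2]$. We claim that
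\begin{equation}
 f_s(Q_s(u))^2=3(1-s)\big(y(u)+a\,g_{1/2}(u)\big).
\label{eq:euler}
\end{equation}
Indeed, both sides are continuous and vanish at $u=0$. For $u\neq1/2$, the derivative of the left side is
\[
 2f_s'(Q_s(u))=-3(1-s)Q_s(u)-2s\,\sgn(u-1/2),
\]
and by (\ref{eq:const}) this is also the derivative of the right side.

Since $y(F(x))=\Cov(1_{\{X>x\}},Q_s(F(X)))$, we have
\[
 \int_\R y(F(x))\,dx=\Cov(X,Q_s(F(X)))\le\sqrt{v_s\Var X}.
\]
We use (\ref{eq:cs}) with $J'=1$, and then the Cauchy--Schwarz inequality in $\R^2$, to get
\begin{equation}
\begin{split}
 \Big(\int_0^1\sqrt{y+a\,g_p}\Big)^2&\le m\Big(\sqrt{v_s\Var X}+\gamma_sD_sD(p)\Big)\\
 &\le m\,\sigma_s\sqrt{\Var X+\gamma_sD(p)^2}.
\end{split}
\label{eq:chain}
\end{equation}

The left side of (\ref{eq:chain}) is smallest for $p=1/2$. To see this, note that $g_p$ and $g_{1/2}$ have the same distribution, and that $y$ is an increasing function of $g_{1/2}$. Lemma~\ref{lem:hl} gives
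\[
 \int_0^1e^{-ty}e^{-tag_p}\le\int_0^1e^{-ty}e^{-tag_{1/2}}\quad\mbox{for all }t>0 .
\]
From the formula $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx})t^{-3/2}\,dt$ and from (\ref{eq:euler}), we conclude that
\[
 \Big(\int_0^1\sqrt{y+a\,g_p}\Big)^2\ge\Big(\int_0^1\sqrt{y+a\,g_{1/2}}\Big)^2=\frac{m_s^2}{3(1-s)}=m_s\sigma_s^2 .
\]
Together with (\ref{eq:chain}), this proves the lemma.
\end{proof}

The maximin property will follow by averaging over the position of the peak. The next lemma provides the least favourable weight. Let
\[
 A(u)=(u(1-u))^{1/5},\qquad \omega(p)=\frac2{25}\,\frac{2-3p(1-p)}{(p(1-p))^{4/5}} .
\]
The function $\omega$ is positive and integrable on $(0,1)$.

\begin{lemma}\label{lem:prior}
For all $0<u<1$,
\[
 \int_0^1g_p(u)\,\omega(p)\,dp=A(u),\qquad\int_0^1\sqrt{g_p(u)}\,\omega(p)\,dp=\frac43A(u).
\]
\end{lemma}

\begin{proof}
Differentiation shows that
\begin{eqnarray*}
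 -\frac d{du}\Big(\frac{1+3u}{5u}A(u)\Big)&=&\frac{4-6u+6u^2}{25\,u\,(u(1-u))^{4/5}}=\frac{\omega(u)}u,\\
 -\frac d{du}\Big(\frac{4(2+u)}{15\sqrt u}A(u)\Big)&=&\frac{2(6-9u+9u^2)}{75\sqrt u\,(u(1-u))^{4/5}}=\frac{\omega(u)}{\sqrt u}.
\end{eqnarray*}
Both functions in parentheses vanish at $u=1$. Since $g_p(u)=u/p$ for $p\ge u$, we get
\[
 \int_u^1g_p(u)\,\omega(p)\,dp=\frac{1+3u}5A(u),\qquad
 \int_u^1\sqrt{g_p(u)}\,\omega(p)\,dp=\frac43\cdot\frac{2+u}5A(u).
\]
By the symmetry $(p,u)\mapsto(1-p,1-u)$, the integrals over $(0,u)$ equal $\frac{4-3u}5A(u)$ and $\frac43\cdot\frac{3-u}5A(u)$. Adding the two parts proves the lemma.
\end{proof}

For linear processes, we need a Hodges--Lehmann inequality for the part of $F(X)$ that is explained by one summand of $X$.

\begin{proposition}\label{prop:proj}
Let $X=S+R$ have a bounded density, where $S$ and $R$ are independent and $\Var S<\infty$. Then
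\begin{equation}
 \Var E(F(X)\,|\,S)\le C\,m^2\,\Var S
\label{eq:proj}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $C=81/64$, and $R=0$ or $R\in\cL$;
\item[(ii)] $C=\pi/3$, $S$ is a normal scale mixture, and $R$ is zero or a normal scale mixture.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(S',R')$ be an independent copy of $(S,R)$. By the definition of $F$ and by Plancherel's theorem,
\begin{eqnarray*}
 E(F(X)\,|\,S=x)&=&P(S'+R'-R\le x),\\
 m&=&\frac1{2\pi}\int_\R|Ee^{itS}|^2\,Ee^{it(R'-R)}\,dt .
\end{eqnarray*}
Both expressions are linear in the symmetrization of $R$, and the last integrand is nonnegative. Thus, if the symmetrization of $R$ is a mixture of symmetrizations, then $E(F(X)\,|\,S)$ and $m$ are the corresponding mixtures. By Minkowski's inequality, the square root of (\ref{eq:proj}) is preserved under such mixtures. So we may assume that $R$ is zero or log-concave in case (i), and that $R$ is normal with mean zero and variance $t/2\ge0$ in case (ii).

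(i) Put $Y=S+R'$. Then
\[
 \Var E(F(X)\,|\,S)=\Cov(F(X),F(Y)),\qquad\Var S=\Cov(X,Y).
\]
If $R$ has the log-concave density $h$, then $(X,Y)$ has the density $E(h(x-S)h(y-S))$. By Lemma~\ref{lem:tp2}, each of $X$ and $Y$ is stochastically increasing in the other. This is also true if $R=0$. Now (\ref{eq:proj}) follows from (\ref{eq:pair}).

(ii) Let $S_i=\sqrt{V_i}Z_i$, $i=1,2,3$, be independent copies of $S$, and let $N_2,N_3$ be further independent centered normal variables with variance $t$. Since $EF(X)=1/2$,
\[
 \Var E(F(X)\,|\,S)=P(S_2+N_2\le S_1,\ S_3+N_3\le S_1)-\frac14 .
\]
For $\{i,j,k\}=\{1,2,3\}$, define $\alpha_i(t)\in(0,\pi/2)$ by
\[
 \sin\alpha_i(t)=\frac{V_i}{\sqrt{(V_i+V_j+t)(V_i+V_k+t)}},
\]
and put $\Psi=\alpha_1+\alpha_2+\alpha_3$. We condition on the $V_i$ and use Sheppard's formula (Lemma~\ref{lem:shep}). By exchangeability of the $V_i$,
\begin{equation}
 \Var E(F(X)\,|\,S)=\frac1{2\pi}E\alpha_1(t)=\frac1{6\pi}E\Psi(t).
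\label{eq:psi}
\end{equation}

We bound $\Psi(t)$ for fixed $V_1,V_2,V_3$. The numbers $\pi/2-\alpha_i(0)$ are the angles of the triangle in $\R^3$ whose vertices lie on the coordinate axes at distances $\sqrt{V_i}$ from the origin. Hence $\Psi(0)=\pi/2$. Moreover,
\[
 -\alpha_i'=\frac{\tan\alpha_i}2\Big(\frac1{V_i+V_j+t}+\frac1{V_i+V_k+t}\Big)\ge\frac{\tan\alpha_i\,\sin\alpha_i}{V_i}\ge\frac{\alpha_i^2}{V_i}.
\]
Here we used the inequality of arithmetic and geometric means, and the bound
\[
 \sin\alpha\tan\alpha=\int_0^\alpha\cos x\,dx\int_0^\alpha\frac{dx}{\cos^2x}\ge\Big(\int_0^\alpha\frac{dx}{\sqrt{\cos x}}\Big)^2\ge\alpha^2 .
\]
With $\bar V=(V_1+V_2+V_3)/3$, the Cauchy--Schwarz inequality now gives $-\Psi'\ge\Psi^2/(3\bar V)$. Therefore
\[
 \frac1{\Psi(t)}\ge\frac2\pi+\frac t{3\bar V}\ge\frac{2\bar V+t}{\pi\bar V}.
\]
Let $v=EV_1=\Var S$. By (\ref{eq:psi}) and Jensen's inequality,
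\[
 \Var E(F(X)\,|\,S)\le\frac16\,E\frac{\bar V}{2\bar V+t}\le\frac16\cdot\frac v{2v+t}.
\]
Again by Jensen's inequality,
\[
 m=E\big(2\pi(V_1+V_2+t)\big)^{-1/2}\ge\big(2\pi(2v+t)\big)^{-1/2}.
\]
The last two displays give (\ref{eq:proj}) with $C=\pi/3$.
\end{proof}

\section{Proof of Main Results}
We now combine the inequalities of the previous section with the switching process of Section~\ref{sec:ex}.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The right side of (\ref{eq:s}) increases strictly from $1$ to $\infty$ on $[0,1)$. So $s$ is well defined, and $\gamma_s=(\Lambda-1)/3$.

Let $D_*=\inf_pD(p)$. Since $\int g_p=1/2$, Proposition~\ref{prop:cov} applies with $J(u)=u$ and $\kappa=2D_*$. We apply it at all lags $k\ne0$. As $\sum_{k\ne0}\Cov(U_0,U_k)=(\Lambda-1)/12$, we obtain
\[
 \sigma^2\ge\Var\xi_0+4D_*^2\,\frac{\Lambda-1}{12}=\Var\xi_0+\gamma_sD_*^2 .
\]
Taking the infimum over $p$ in Lemma~\ref{lem:extremal}, we get $m^2\sigma^2\ge m_s^2\sigma_s^2$. By (\ref{eq:const}) and the identity $\Lambda=(9+2s+s^2)/((1-s)(9-s))$,
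\[
 e_W=\frac{12\,m^2\sigma^2}\Lambda\ge\frac{12\,m_s^2\sigma_s^2}\Lambda=4\,m_s^3\,\frac{9-s}{9+2s+s^2}=e^*(\Lambda).
\]

Now take the switching process with $p=1/2$, $z=g_{1/2}$, $\gamma=\gamma_s$ and marginal density $f_s$. By (\ref{eq:switch}), it has $\sigma^2=\sigma_s^2$ and $12\,\sigma_W^2=1+3\gamma_s=\Lambda$. So it attains the bound.

The logarithmic derivative of the right side of (\ref{eq:curve}) with respect to $s$ equals
\[
 \frac{-243-162s+72s^2+18s^3-5s^4}{(36+3s+s^2)(9-s)(9+2s+s^2)},
\]
which is negative on $[0,1]$. The values at $s=0$ and $s=1$ are $108/125$ and $64/81$.
\end{proof}

In the next two proofs we use that
\begin{equation}
 \int_0^1\sqrt{J'}<\infty
\label{eq:root}
\end{equation}
for every score function. Indeed, by Tonelli's theorem and square integrability,
\[
 \int_0^{1/2}u^{3/4}J'(u)\,du=\frac34\int_0^{1/2}v^{-1/4}\big(J(1/2)-J(v)\big)\,dv<\infty .
\]
As $u^{-3/4}$ is integrable, the Cauchy--Schwarz inequality gives $\int_0^{1/2}\sqrt{J'}<\infty$. The interval $(1/2,1)$ is treated in the same way.

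\begin{proof}[Proof of Theorem~\ref{th:maximin}]
Consider a process in $\cM$ with $\sigma_J^2<\infty$. If $b_J=\infty$, then $e_J=\infty$. Otherwise we apply Proposition~\ref{prop:cov} with $\kappa=c(J)/b_J$ at every lag $k\in\Z$ and sum. In both cases,
\begin{equation}
 e_J\ge c(J)^2 .
\label{eq:lower}
\end{equation}

We first treat unbounded $J$, say with $J(0+)=-\infty$. The case $J(1-)=\infty$ is symmetric. Fix $\Lambda>1$, and take the switching process with $z=g_p$, $\gamma=(\Lambda-1)/3$ and $q=1+\sqrt{J'}$. It has $12\,\sigma_W^2=\Lambda$, and its marginal distribution does not depend on $p$. By (\ref{eq:switch}), (\ref{eq:q}) and (\ref{eq:root}),
\[
 b_J\le\int_0^1\sqrt{J'}<\infty,\qquad\sigma^2\le\Var\xi_0+\gamma\Big(\int_0^1q\Big)^2<\infty,
\]
uniformly in $p$. For $p<1/2$ we have $g_p\ge1/2$ on $[p,1/2]$, so that
\[
 \sigma_J^2\ge\frac\gamma4\big(J(1/2)-J(p)\big)^2\longrightarrow\infty\quad\mbox{as }p\to0 .
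\]
Here $\sigma_J^2$ is finite for each $p$, because $\int g_pJ'=-\int g_p'J<\infty$. Thus $e_J\to0$, and $c(J)=0$ by (\ref{eq:lower}). This proves (iii), and also (i) and (ii) for unbounded $J$.

From now on, let $J$ be bounded, so that $J'$ is integrable. Fix $p$ and $N\ge1$, and take the switching process with $z=g_p$ and
\[
 q=\max\Big\{\frac1N,\ \min\Big\{N,\sqrt{J'/g_p}\Big\}\Big\}.
\]
With $I_p=\int_0^1\sqrt{g_pJ'}$, formula (\ref{eq:q}) gives $D(p)\le I_p+1/N$ and $b_J\le I_p+N^{-1}\int J'$. By (\ref{eq:switch}),
\[
 \lim_{\gamma\to\infty}e_J=\left(\frac{b_J\,D(p)}{\int g_pJ'}\right)^2 .
\]
We let $N\to\infty$ and take the infimum over $p$. This shows that the infimum of $e_J$ over these Markov chains is at most $c(J)^2$. Together with (\ref{eq:lower}), it proves (i).

It remains to prove (ii). We have seen that $c(J)=8/9$ for affine $J$. Suppose that $J'$ is not constant. Then $g_p^{1/4}$ and $g_p^{1/4}\sqrt{J'}$ are not proportional, so the Cauchy--Schwarz inequality is strict. For every $p$,
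\[
 c(J)\int_0^1g_pJ'\le\Big(\int_0^1\sqrt{g_pJ'}\Big)^2<\int_0^1\sqrt{g_p}\ \int_0^1\sqrt{g_p}\,J'=\frac23\int_0^1\sqrt{g_p}\,J' .
\]
We multiply by $\omega(p)$ and integrate over $p$. By Lemma~\ref{lem:prior},
\[
 c(J)\int_0^1AJ'<\frac23\cdot\frac43\int_0^1AJ' .
\]
Since $0<\int AJ'<\infty$, it follows that $c(J)<8/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
The process belongs to $\cP$ by Lemma~\ref{lem:assoc}. We may assume that $\Var\epsilon_0=1$, so that $\sigma=\sum_jc_j$. We use martingale projections, as in Hannan (1973). Let $\mathcal F_i$ be the $\sigma$-field generated by $\epsilon_i,\epsilon_{i-1},\ldots$, and put
\[
 d_j=\big\|E(U_0\,|\,\mathcal F_{-j})-E(U_0\,|\,\mathcal F_{-j-1})\big\|_2,\quad j\ge0 .
\]
The intersection of the $\mathcal F_i$ is trivial, so each $U_k-1/2$ is the orthogonal sum of its martingale differences. By stationarity, $\Cov(U_0,U_k)\le\sum_jd_jd_{j+|k|}$, and hence
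\begin{equation}
 \sigma_W^2\le\Big(\sum_{j\ge0}d_j\Big)^2 .
\label{eq:hannan}
\end{equation}

If $c_k=0$, then $d_j=0$ for all $j\ge k$. So all sums below may be restricted to indices with a positive coefficient. For such an index $k$, we apply Proposition~\ref{prop:proj} to
\[
 S=\sum_{j\ge k}c_j\epsilon_{-j},\qquad R=\sum_{j<k}c_j\epsilon_{-j}.
\]
In case (i), $R$ is zero or belongs to $\cL$. In case (ii), $S$ is a normal scale mixture, and so is $R$ unless $k=0$. With $C=81/64$ or $C=\pi/3$, respectively, we get
\[
 \sum_{j\ge k}d_j^2=\Var E(U_0\,|\,\mathcal F_{-k})\le Cm^2\sum_{j\ge k}c_j^2 .
\]
We multiply by $1/c_k-1/c_{k-1}\ge0$, where $1/c_{-1}:=0$, and sum over $k$. This gives
\[
 \sum_j\frac{d_j^2}{c_j}\le Cm^2\sum_jc_j .
\]
By (\ref{eq:hannan}) and the Cauchy--Schwarz inequality,
\[
 \sigma_W^2\le\sum_jc_j\ \sum_j\frac{d_j^2}{c_j}\le Cm^2\sigma^2,
\]
that is, $e_W\ge1/C$. For standard Gaussian white noise, $m^2=1/(4\pi)$ and $\sigma_W^2=1/12$, so $e_W=3/\pi$.
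\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weaker}]
(i) For $k\ge0$ and $0<v<1$, the function $H_k(\cdot,v)$ is concave and vanishes at $0$ and $1$. Hence $H_k(u,v)\ge H_k(v,v)\,g_v(u)$. By Lemma~\ref{lem:hoeff} and (\ref{eq:D}),
\[
 \Cov(\xi_0,\xi_k)\ge\frac4{9m}\int_\R H_k(F(y),F(y))\,dy .
\]
Both sides are unchanged when $k$ is replaced by $-k$. We sum over $k\in\Z$ and use (\ref{eq:cs}) with $J'=1$:
\[
 \sigma^2\ge\frac4{9m}\int_\R\Gamma(F(y),F(y))\,dy\ge\frac4{9m^2}\Big(\int_0^1\sqrt{\Gamma(v,v)}\,dv\Big)^2 .
\]
By monotone convergence, $\Gamma(u,v)$ is the limit of $\Cov(K_n(1,u),K_n(1,v))$. So $\Gamma(u,v)^2\le\Gamma(u,u)\Gamma(v,v)$, and the squared integral above is at least $\iint\Gamma=\sigma_W^2$. Thus $e_W\ge4/9$.

(ii) Choose $u_0$ with $J'(u_0)>0$. Let $I=[u_0-\varepsilon,u_0+\varepsilon]$ be so small that $I\subset(0,1)$ and $J'>0$ on $I$. Take the switching process with $p=1/2$ and $z(u)=\max\{\varepsilon-|u-u_0|,0\}$. Let $q=1$ on $I$ and $q=N(1+\sqrt{J'})$ outside $I$. By (\ref{eq:q}) and (\ref{eq:root}), $b_J\to\int_IJ'$ as $N\to\infty$. Formula (\ref{eq:switch}) now gives
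\[
 \lim_{N\to\infty}\lim_{\gamma\to\infty}e_J=\left(\frac{\int_IJ'\ \int z}{\int zJ'}\right)^2\le\left(2\varepsilon\,\frac{\max_IJ'}{\min_IJ'}\right)^2 .
\]
The right side tends to zero with $\varepsilon$.
\end{proof}

\section{Appendix: Some Auxiliary Results from the Literature}
Here we state the known facts that were used above. We begin with covariance formulas and with positive dependence.

\begin{lemma}[Hoeffding's formula; see \cite{Le}]\label{lem:hoeff}
For square integrable $X$ and $Y$,
\[
 \Cov(X,Y)=\iint\big(P(X\le x,Y\le y)-P(X\le x)P(Y\le y)\big)\,dx\,dy .
\]
In the notation of Section~\ref{sec:main}, this gives
\begin{eqnarray*}
 \Cov(\xi_0,\xi_k)&=&\iint H_k(F(x),F(y))\,dx\,dy,\\
 \Cov(J(U_0),J(U_k))&=&\iint H_k(u,v)J'(u)J'(v)\,du\,dv .
\end{eqnarray*}
\end{lemma}

\begin{lemma}[Sheppard's formula]\label{lem:shep}
A centered normal pair $(X,Y)$ with correlation $r$ satisfies $P(X\ge0,Y\ge0)=\frac14+\frac1{2\pi}\arcsin r$.
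\end{lemma}

A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

\begin{lemma}[see \cite{EPW}]\label{lem:assoc}
Nondecreasing functions of independent random variables are associated, and association is preserved under limits in distribution. In particular, stochastically monotone Markov chains and linear processes with nonnegative coefficients are associated. Associated processes satisfy $H_k\ge0$.
\end{lemma}

A function $h\ge0$ is totally positive (of order two) if $h(x,y)h(x',y')\ge h(x,y')h(x',y)$ whenever $x<x'$ and $y<y'$.

\begin{lemma}[see \cite{Ka}, \cite{Le}]\label{lem:tp2}
If $h$ is a log-concave density, then $(x,y)\mapsto h(x-y)$ is totally positive. If $h_1$ and $h_2$ are totally positive and $\nu$ is a $\sigma$-finite measure, then $\int h_1(x,w)h_2(w,y)\,\nu(dw)$ is totally positive. If $(X,Y)$ has a totally positive density, then each of $X$ and $Y$ is stochastically increasing in the other.
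\end{lemma}

The next two results are from real analysis. The first is Green's representation for the second derivative, since $p(1-p)g_p(u)=\min(u,p)-up$.

\begin{lemma}\label{lem:green}
Let $g$ be continuous and concave on $[0,1]$ with $g(0)=g(1)=0$. Then $g(u)=\int g_p(u)\,\nu(dp)$, where $\nu(dp)=-p(1-p)\,g''(dp)$ is a positive measure on $(0,1)$.
\end{lemma}

\begin{lemma}[Rearrangement inequality; see \cite{HLP}, Chapter X]\label{lem:hl}
Let $a$, $b$ and $\tilde b$ be nonnegative measurable functions on $[0,1]$. Suppose that $b$ and $\tilde b$ have the same distribution, and that $a$ and $b$ are nonincreasing functions of one and the same function. Then $\int a\tilde b\le\int ab$.
\end{lemma}

Finally, we record sufficient conditions for the assumptions of Theorem~\ref{th:cp}.

\begin{theorem}[\cite{Bu}, \cite{He}]\label{th:mixing}
Let $(\xi_i)$ be stationary with continuous $F$ and strong mixing coefficients $\alpha(k)=O(k^{-a})$ for some $a>1$. Then $K_n$ converges weakly, in the uniform norm, to a centered Gaussian process with continuous paths and covariance $\min(t,t')\Gamma(u,v)$. If moreover $E|\xi_0|^r<\infty$ for some $r>2a/(a-1)$, and $\sigma^2>0$, then $n^{-1/2}\sum_{i\le nt}(\xi_i-E\xi_0)$ converges weakly to a Brownian motion with variance $\sigma^2$.
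\end{theorem}

\end{document}
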